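# Optimal Dividends for Jump Diffusions under Fixed Cost and Log-Concave Implementation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm whose dividends carry a fixed cost and are paid after a delay. The cash reserve is a diffusion subject to compound Poisson losses, and the delay is either constant or random with a log-concave density. Besides regularity and growth conditions we impose a shape condition, which holds for instance when the drift is concave with slope below the discount rate and the losses have a log-convex tail. We reduce the search for the retention level and the announcement level to one monotone scalar equation. If the first level does not exceed the second, the resulting threshold strategy is optimal among all strategies. This is so for every exponential delay and for every delay of sufficiently small mean. No other profitable pair of thresholds satisfies the smooth fit equations. For short delays we also prove the unimodality property left open by Bayraktar and Egami.

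## 1. Introduction

In this paper we consider a firm that maximizes its expected discounted dividends until ruin. Each payment costs a fixed fee and must be announced in advance. The amount is chosen when the delay ends, provided that the firm is still solvent.

Bayraktar and Egami [1] posed this problem for a constant delay and four diffusion models. They optimize over threshold strategies, in which a payment is announced at a level $b$ and the reserve is then reset to a level $a<b$. Their main result, Proposition 4.1, concerns the uniqueness of the smooth fit point $b$ for a given $a$. It does not address the uniqueness of $a$, or whether a strategy of another form does better. They leave the shape of the optimized slope $a\mapsto\beta(a)$ as an open problem.

Without delay much more is known. Threshold strategies were proved optimal by Jeanblanc-Picqué and Shiryaev [9] for Brownian motion, by Paulsen [15] for a class of diffusions, by Loeffen [13] for Lévy processes with log-convex jump density, and by Hunting and Paulsen [7] for a class of jump diffusions. Log-convex jump tails were used by Loeffen and Renaud [14], and with fixed costs by Renaud [16].

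With delay, Bruder and Pham [2] characterize the value function by partial differential equations. Hamadène and Hdhiri [6] prove that optimal strategies exist when the impulse is chosen from a finite set at execution. These general results do not identify thresholds. Czarna and Palmowski [3] evaluate a given barrier strategy with a Parisian payment delay, and Lempa [12] treats a single stopping decision with a random lag.

Our main result, Theorem 4.1, goes beyond [1] in four ways.

* Uniqueness is proved for the pair $(a,b)$, rather than for $b$ with $a$ held fixed.
* Whenever there is a best threshold strategy with $a<b$, it is optimal among all strategies.
* The reserve may jump downward, and its coefficients need only satisfy (A1) and (A2) below.
* The delay may be random with any log-concave density.

Our algorithm always returns a pair $(a^*,b^*)$, and we prove its optimality when $a^*\le b^*$. This inequality holds for all exponential delays and under a short-delay condition (Proposition 4.6). The same condition lets us answer the open problem of [1] (Proposition 4.7). If $b^*<a^*$, we obtain an upper bound on the value and show that no strategy with $a<b$ is best, but we do not find the optimal strategy.

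The difficulty is to show that averaging over the delay does not create additional sign changes. For a diffusion and a constant delay one can appeal to total positivity, but that property is tied to continuity of paths [10]. We use a weaker sign pattern, related to the hazard rate order, and show that it survives both jumps and log-concave randomization of time.

Section 2 states the problem, and Section 3 computes the value of a threshold strategy. Section 4 contains the algorithm, the main theorem and its proof. Section 5 gives examples, including one which shows that log-concavity cannot simply be dropped.

## 2. Statement of the Problem

Let $B$ be a Brownian motion and let $\Lambda$ be an independent compound Poisson process with Lévy density $\pi$ on $(0,\infty)$. We allow $\pi=0$. Between payments the reserve follows
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t-d\Lambda_t,\qquad X_0=x>0.$$
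It is frozen at $0$ from the ruin time $\tau=\inf\{t:X_t\le0\}$ onward. Fix a discount rate $\alpha>0$, a fee $\lambda>0$ and a ruin penalty $P\ge0$. The delays $D,D_1,D_2,\dots$ are independent with common law $\nu$, and independent of $(B,\Lambda)$.

Let $\mathbb G^n$ be the filtration of $(B,\Lambda)$ enlarged by $D_1,\dots,D_n$, and put $S_0=0$. An *admissible strategy* consists of $\mathbb G^{n-1}$-stopping times $T_n\in[S_{n-1},\infty]$ and amounts $\xi_n$ paid at the times $S_n=T_n+D_n$. Each $\xi_n$ is $\mathcal G^n_{S_n}$-measurable and satisfies $0\le\xi_n\le X_{S_n-}$. The performance of the strategy is
$$J(x)=\mathbb E^x\Big[\sum_n e^{-\alpha S_n}(\xi_n-\lambda)1_{\{X_{S_n-}>0\}}+\int_0^\tau\alpha Pe^{-\alpha t}dt\Big].$$
The integral is the penalty $-Pe^{-\alpha\tau}$ plus the constant $P$. The expected discounted fees are finite, since $\mathbb E e^{-\alpha S_n}\le(\mathbb Ee^{-\alpha D})^n$. We write $v=\sup J$, and call a strategy *optimal* if it attains $v(x)$ for every $x$.

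For $0\le a\le b$, the *threshold strategy* $(a,b)$ announces a payment whenever $X\ge b$ and none is pending. It pays $(X_{S_n-}-a)^+$. In [1] the reserve is reset to $a$ even if this requires a negative dividend. We exclude negative dividends, but Proposition 4.7 covers both conventions.

Define
$$\Pi(x)=\int_x^\infty\pi(z)\,dz,\qquad K=\alpha+\Pi,\qquad \rho(x)=\mu(x)+\alpha P-\int_0^xK(y)\,dy,$$
$$s(x)=\exp\Big(-\int_1^x\frac{2\mu}{\sigma^2}\Big),\qquad m=\frac2{\sigma^2s}.$$
The function $\rho$ is the net profit rate. Throughout Sections 3 and 4 we assume the following.

**(A1)** We have $\mu\in C^1[0,\infty)$, $|\mu(x)|\le C(1+x)$ and $\limsup_{x\to\infty}\mu(x)/x<\alpha$. The function $\sigma$ is continuous on $[0,\infty)$, positive on $(0,\infty)$, and Lipschitz on $[\varepsilon,\infty)$ for each $\varepsilon>0$. Both $s$ and $m$ are integrable at $0$.

**(A2)** The density $\pi$ is nonincreasing. There is a function $w>0$ such that $\rho'/w$ is nonincreasing on $(0,\infty)$ and, for each $y>0$, $\pi(\cdot-y)/w$ is nonincreasing on $(y,\infty)$. Either $\rho(0)\ge0$, or $\rho'<0$ on $(0,\infty)$.

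**(A3)** The law $\nu$ is a point mass at some $\Delta>0$, or has a log-concave density on $(0,\infty)$.

## 3. Characterization of the Value of a Threshold Strategy

### 3.1. The Increasing Solution of $L\varphi=0$

Functions are defined on $(0,\infty)$ and set to zero elsewhere. We write $\iota(x)=x$, and *linear growth* means $|\varphi(x)|\le C(1+x)$. For the uncontrolled reserve let $\tau_y=\inf\{t:X_t\ge y\}$ and
$$Q_t\varphi(x)=\mathbb E^x[e^{-\alpha t}\varphi(X_t);t<\tau],\qquad Q=\int Q_t\,\nu(dt),\qquad R=\int_0^\infty Q_t\,dt,\qquad h=Q1.$$
With positive probability no loss occurs before $D$. Since $\sigma>0$, the measure $Q(x,\cdot)$ therefore charges every half-line $(y,\infty)$. Since the coefficients have linear growth, we also have $Q\iota(x)\to\infty$ as $x\to\infty$.

The discounted generator is
$$L\varphi(x)=L^0\varphi(x)+\int_0^x\varphi(y)\pi(x-y)\,dy,\qquad L^0\varphi=\frac1m\Big(\frac{\varphi'}s\Big)'-K(0)\varphi.$$
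By (A1), the function $Y(x)=(1+x)^{1+\varepsilon}+C$ satisfies $LY\le-\delta Y$ for small $\varepsilon,\delta>0$ and large $C$. Hence $e^{-(\alpha-\delta)t}Y(X_t)1_{\{t<\tau\}}$ is a supermartingale, with or without dividends. By Jensen's inequality, $Q$ and $R$ preserve linear growth.

Call $\varphi$ *regular* if $\varphi(0+)=0$ and $\varphi'$ is locally Lipschitz on $(0,\infty)$. If moreover $\varphi'$ is integrable at $0$, then
$$L\varphi(x)=\frac1m\Big(\frac{\varphi'}s\Big)'(x)-\int_0^x\varphi'(y)K(x-y)\,dy.$$
In particular $L\iota=\rho-\alpha P$. For $q=\varphi'/s$ we are thus led to Volterra equations of the form
$$\frac{q'(x)}{m(x)}=j(x)+\int_{x_0}^xs(y)q(y)K(x-y)\,dy,\qquad x>x_0\ge0.\tag{3.1}$$
Given $q(x_0)$ and a function $j$ that is bounded on bounded sets, Picard iteration yields a unique continuous solution. The kernel is nonnegative, so
$$q(x_0)\ge0\text{ and }j\ge0\text{ on }(x_0,x)\quad\Longrightarrow\quad q(x)\ge q(x_0)+\int_{x_0}^xmj.\tag{3.2}$$
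The same holds with all inequalities reversed. Let $W$ be the regular solution of $LW=0$ with $(W'/s)(0)=1$. Then $W\in C^2(0,\infty)$ and $W'>0$.

**Lemma 3.1.**

(i) *Let $0<x<y$. If $\varphi$ is regular and $L\varphi$ is bounded below on $(0,y)$, then*
$$\varphi(x)=\varphi(y)\frac{W(x)}{W(y)}-\mathbb E^x\int_0^{\tau\wedge\tau_y}e^{-\alpha t}L\varphi(X_t)\,dt.\tag{3.3}$$
*Moreover $W(y)/y\to\infty$ as $y\to\infty$.*

(ii) *If $\psi$ is Borel with linear growth, then $R\psi$ is regular and $LR\psi=-\psi$ a.e. If $\varphi$ is regular and both $\varphi$ and $L\varphi$ have linear growth, then $\varphi=-RL\varphi$.*

(iii) *We have $QW=W$, and $h/W$ is strictly decreasing. Consequently $Q(x_1,\cdot)$ and $Q(x_2,\cdot)$ are linearly independent for $x_1\ne x_2$.*

*Proof.* (i) Itô's formula applies to regular functions because $\sigma>0$. Stop on leaving $(\varepsilon,y)$ and let $\varepsilon\downarrow0$. There are no upward jumps, so for $W$ this gives
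$$\mathbb E^x[e^{-\alpha\tau_y};\tau_y<\tau]=W(x)/W(y),$$
and for $\varphi$ it then gives (3.3). The last display is at most $Y(x)/Y(y)$, which proves the growth claim.

(ii) Use (3.1) to find a regular solution of $L\varphi=-\psi$. By (3.3) and the strong Markov property, $R\psi-\varphi$ is a multiple of $W$. For the second claim let $y\to\infty$ in (3.3).

(iii) Put $z=\sigma^2W'/W$. Since $\frac12\sigma^2W''+\mu W'\le K(0)W$, we have
$$\sigma^2z'\le2(\sigma\sigma'-\mu)z+2K(0)\sigma^2-z^2\quad\text{a.e. on }[1,\infty).$$
The right side is negative when $z$ exceeds a fixed multiple of $1+x$. Hence $z\le C(1+x)$ on $[1,\infty)$.

Take a smooth nondecreasing $\ell$ equal to $1$ on $[0,1]$ and to $\log x$ for large $x$. Then
$$L(W\ell)\le W\big((\mu+z)\ell'+\tfrac12\sigma^2\ell''\big)\le CW.$$
So for fixed $x$ and $t$ the quantity $\ell(y)W(y)\mathbb E^x[e^{-\alpha\tau_y};\tau_y\le t\wedge\tau]$ is bounded in $y$. Letting $y\to\infty$ in the martingale $e^{-\alpha(t\wedge\tau_y)}W(X_{t\wedge\tau_y})$ now gives $Q_tW=W$.

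Finally, for $x<y$ the strong Markov property gives
$$h(x)\ge\mathbb P^x(\tau_y<\tau)h(y)>h(y)W(x)/W(y).\qquad\square$$

### 3.2. Threshold Strategies

The value of never paying is $U_0=\alpha P\,R1$, which lies in $[0,P]$. Put
$$U_\beta=U_0+\beta W,\qquad u_\beta=U_\beta-\iota,\qquad F_{a,\beta}=\iota+u_\beta(\cdot\wedge a),\qquad f_{a,\beta}=F_{a,\beta}-\lambda.$$
Announcing now and receiving $f(X_D)$ at execution is worth
$$\mathcal Tf=U_0+Q(f-U_0).$$
By Lemma 3.1(iii),
$$\mathcal Tf_{a,\beta}-U_\beta=Q\big[u_\beta(\cdot\wedge a)-u_\beta-\lambda\big].\tag{3.4}$$
At a point $b>0$ this is an affine function of $\beta$ with slope $-Q[(W-W(a))^+](b)<0$. Let $\beta(a,b)$ be its zero. Since $Q\iota\to\infty$, we have $\beta(a,b)>0$ for each $a$ and all large $b$.

**Lemma 3.2.** *Let $0\le a\le b$, $b>0$ and $\beta=\beta(a,b)$. The performance of $(a,b)$ equals $U_\beta$ on $(0,b]$ and $\mathcal Tf_{a,\beta}$ on $[b,\infty)$. The performance of $(0,0)$ is $\mathcal T(\iota-\lambda)$.*

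*Proof.* The last claim is immediate. For the first, call the stated function $V$ and note that $f_{a,\beta}(y)=(y-a)^+-\lambda+V(y\wedge a)$. Apply (3.3) up to each announcement, and the definition of $\mathcal T$ during each delay. This shows that $V(x)$ is the expected reward up to $S_n$ plus $\mathbb E^x[e^{-\alpha S_n}V(X_{S_n})]$. The remainder has modulus at most $CY(x)(\mathbb Ee^{-\delta D})^n$, which tends to $0$. $\square$

Thus $\beta(a,b)>0$ means that $(a,b)$ is *profitable*: started below $b$, it does better than never paying.

### 3.3. The Marginal Value of Cash

Let $\bar\beta=\sup\{\beta:U_\beta'<1\text{ somewhere}\}$. Since $U_0$ is bounded, $\bar\beta\in(0,\infty]$. For $\beta\ge\bar\beta$ the function $u_\beta$ is nondecreasing.

**Lemma 3.3.** *Let $0<\beta<\bar\beta$ and $u=u_\beta$. There are $0\le a<c<\infty$ such that $u'<0$ on $(a,c)$ and $u'>0$ on $(0,a)\cup(c,\infty)$. Moreover:*

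(i) *The function $g=L(F_{a,\beta}-U_0)$ has linear growth and, taken right-continuous, is continuous except possibly at $a$. For some $x_0\ge0$ we have $g\ge0$ on $(0,x_0]$, while $g'$ is continuous and negative on $(x_0,\infty)$.*

(ii) $\mathcal TF_{c,\beta}\le F_{c,\beta}$.

(iii) $Q[u(\cdot\wedge a)]\le u(\cdot\wedge a)$.

*Proof.* We have $Lu=-\rho$. The function $q=u'/s$ is $C^1$ on $(0,\infty)$, and it is continuous at $0$ because $(1/s)'=m\mu$ is integrable there. Let $a=\inf\{x\ge0:q(x)\le0\}$. Then $F_{a,\beta}$ is regular, $g=0$ on $(0,a)$, and for $x>a$
$$g(x)=\rho(x)-\int_0^au'(y)K(x-y)\,dy,\qquad g'(x)=\rho'(x)+\int_0^au'(y)\pi(x-y)\,dy,$$
$$\frac{q'(x)}{m(x)}=-g(x)+\int_a^xu'(y)K(x-y)\,dy.\tag{3.5}$$
By (A2), $g'/w$ is nonincreasing on $(a,\infty)$. By (A1), $g\to-\infty$. So there is $x_0\ge a$ with $g'\ge0$ on $(a,x_0)$ and $g'<0$ beyond $x_0$. If $a>0$, then $q'(a)\le0$, and (3.5) gives $g(a)\ge0$. If $a=0$, then $g=\rho$ and the last clause of (A2) applies. This proves (i).

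We claim that $q<0$ just to the right of $a$. This is clear if $q(a)<0$, so let $q(a)=0$. Then $g>0$ somewhere, since otherwise (3.2) would give $u'\ge0$ everywhere. By (i), $g(a+)\ge0$. If $g(a+)=0$, then $g'$ is positive somewhere, and hence near $a$, because $g'/w$ is nonincreasing. In either case $g>0$ just to the right of $a$, and (3.2) proves the claim.

Since $u\to\infty$, the function $q$ has a first zero $c>a$. There $q'(c)\ge0$, so (3.5) gives $g(c)<0$, and thus $c>x_0$. Beyond $c$ the function $q$ solves (3.1), started at $c$, with
$$j(x)=-g(x)+\int_a^cu'(y)K(x-y)\,dy.$$
This function is strictly increasing and $j(c)\ge0$. By (3.2), $q>0$ on $(c,\infty)$.

Next, $L(F_{c,\beta}-U_0)=-j1_{(c,\infty)}$. Thus $F_{c,\beta}-U_0=Rk$ for some $k\ge0$, and $QRk\le Rk$ gives (ii).

For (iii) we may assume $a>0$. Then $g(a)\ge0$ forces $\rho(a)>0$, so $\rho\ge0$ on $[0,a]$ by (A2). The function $-L[u(\cdot\wedge a)]$ equals $\rho$ below $a$ and $\int_0^au'(y)K(x-y)\,dy$ above $a$. It is therefore nonnegative, and we conclude as in (ii). $\square$

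We write $a_\beta$ and $c_\beta$ for these two points. The intervals $(a_\beta,c_\beta)$ shrink as $\beta$ increases. If $a_\beta>0$, then $u_{\beta'}'(a_\beta/2)>0$ for $\beta'$ near $\beta$, and therefore
$$a_{\beta'}\ge a_\beta/2\quad\text{for all }\beta'<\beta\text{ close to }\beta.\tag{3.6}$$

## 4. An Algorithm for the Optimal Control

### 4.1. The Algorithm and the Main Theorem

*First stage.* For $0<\beta<\bar\beta$ find $a_\beta$, the level at which $U_\beta'$ first falls below $1$. Put $f_\beta=f_{a_\beta,\beta}$ and $H_\beta=Q(f_\beta-U_0)$.

*Second stage.* Find the maximizer $b_\beta$ of $H_\beta/W$, with $b_\beta=0$ if this ratio is decreasing. Put $\Gamma(\beta)=\sup(H_\beta/W)-\beta$.

*Third stage.* Let $\beta^*$ be the smallest zero of $\Gamma$. Put $a^*=a_{\beta^*}$, $b^*=b_{\beta^*}$ and
$$v^*=U_{\beta^*}\ \text{ on }[0,b^*],\qquad v^*=\mathcal Tf_{\beta^*}\ \text{ on }(b^*,\infty).$$

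**Theorem 4.1.** *Assume (A1)–(A3). Then $b_\beta$ exists and is unique, and $\Gamma$ is continuous and nonincreasing and has a smallest zero in $(0,\bar\beta)$. Furthermore:*

(i) *We have $v\le v^*$. If $a^*\le b^*$, then the threshold strategy $(a^*,b^*)$ is optimal among all admissible strategies, and $v=v^*\in C^1(0,\infty)$.*

(ii) *Let $0\le a<b$ and $\beta=\beta(a,b)>0$. The following are equivalent.*

* (a) *The smooth fit conditions hold: $(\mathcal Tf_{a,\beta})'(b)=U_\beta'(b)$, and either $a>0$ and $U_\beta'(a)=1$, or $a=0$ and $U_\beta'\le1$ near $0$.*
* (b) *The pair $(a,b)$ is a local maximizer of $\beta(\cdot,\cdot)$ on $\{0\le a<b\}$.*
* (c) $(a,b)=(a^*,b^*)$.
* (d) *The strategy $(a,b)$ is optimal among all admissible strategies.*

In particular, $\beta(\cdot,\cdot)$ has a maximum on $\{0\le a<b\}$ exactly when $a^*<b^*$. The proof requires four lemmas.

### 4.2. A Sign Pattern That Survives the Delay

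Let $\mathcal C$ be the class of functions $\varphi$ whose negative part $\varphi^-$ is nondecreasing. Once such a function is negative, it can only decrease. The class is closed under pointwise limits and under the addition of a nonnegative nonincreasing function. It is not convex, so invariance under each $Q_t$ does not imply invariance under $Q$.

We begin with finite chains. The cone $\mathcal K$ below comes from the description of the hazard rate order by Shanthikumar and Yao [17]. Monotonicity of chains in that order at fixed times was studied by Kijima [11]. For random times we use minors of the resolvent, an idea suggested by Fomin's work [5].

**Lemma 4.2.** *Let $A$ generate a killed Markov chain on $\{1,\dots,N\}$. Suppose that $A(i,j)=0$ for $j>i+1$, that $i\mapsto A(i,j)$ is nonincreasing on $\{i>j\}$ for each $j$, and that the killing rate $\kappa(i)=-\sum_jA(i,j)$ is nonincreasing. If $\nu$ satisfies (A3), then $M=\int e^{tA}\nu(dt)$ maps $\mathcal C$ into $\mathcal C$.*

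*Proof. Step 1.* The matrices $e^{tA}$ preserve nonnegative nondecreasing functions. Indeed, with the value $0$ at state $0$, the increments of $e^{tA}\varphi$ evolve by the matrix whose $(i,k)$ entry is $\sum_{j\ge k}(A(i,j)-A(i-1,j))$, where $A(0,\cdot)=0$. For $k>i$ this is nonnegative by the first hypothesis. For $k<i$ it equals
$$\kappa(i-1)-\kappa(i)+\sum_{j<k}\big(A(i-1,j)-A(i,j)\big)\ge0.$$
Note also that the restriction of $A$ to $\{y+1,\dots,N\}$ again satisfies all three hypotheses.

*Step 2.* Write $(\varphi\wedge\psi)(i,j)=\varphi(i)\psi(j)-\varphi(j)\psi(i)$ in this proof. Let $\mathcal K$ be the closed convex cone of antisymmetric functions $\Phi$ such that $j\mapsto\Phi(i,j)$ is nondecreasing on $\{j\ge i\}$ for each $i$. Let $G=(\zeta-A)^{-1}$ for $\zeta>0$. We claim that, for $\Phi\in\mathcal K$ and $i\le j<N$,
$$(G\otimes G)\Phi(i,j+1)-(G\otimes G)\Phi(i,j)\quad\text{is completely monotone in }\zeta.\tag{4.1}$$
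Recall that completely monotone functions are the Laplace transforms of nonnegative measures, and that they are closed under sums and products.

We use induction on $N$, the case $N=1$ being empty. Since
$$\Phi=\sum_y1_{\{y\}}\wedge\big(\Phi(y,\cdot)1_{\{\cdot>y\}}\big),$$
it suffices to treat $\Phi=1_{\{y\}}\wedge\psi$, where $\psi$ is nondecreasing and vanishes on $\{1,\dots,y\}$.

Let $e(i)$ be the Laplace transform of the hitting time of $y$ from $i$, with $e(y)=1$. Let $G'$ be the resolvent of the restriction of $A$ to $\{y+1,\dots,N\}$. Put $\omega=G'\psi$ on that set and $\omega=0$ elsewhere. The chain cannot cross $y$ upward without visiting it, so
$$G1_{\{y\}}=G(y,y)\,e,\qquad G\psi=G\psi(y)\,e+\omega.$$
Hence $(G\otimes G)\Phi=G(y,y)\,(e\wedge\omega)$. The functions $G(y,y)$ and $e(i)$ are completely monotone.

For $i\le y$ we have $(e\wedge\omega)(i,j)=e(i)\omega(j)$. The increments of $\omega$ are completely monotone by Step 1, so (4.1) holds.

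For $y<i\le j$, decomposing at the first entrance into $\{1,\dots,y\}$ gives
$$(e\wedge\omega)(i,j)=\sum_{l\le y}e(l)\,(G'\otimes G')\big(A(\cdot,l)\wedge\psi\big)(i,j).$$
On $\{y+1,\dots,N\}$ the function $A(\cdot,l)$ is nonnegative and nonincreasing. So $A(\cdot,l)\wedge\psi$ lies in the cone $\mathcal K$ of that smaller set. The induction hypothesis now gives (4.1).

*Step 3.* The matrix $G\otimes G$ is the Laplace transform of
$$E_r=\int_0^re^{tA}\otimes e^{(r-t)A}\,dt.$$
By (4.1) and uniqueness of Laplace transforms, each $E_r$ preserves $\mathcal K$. So does $G\otimes G$. Since $e^{tA}=\lim_n(I-tA/n)^{-n}$, so does $e^{tA}\otimes e^{tA}$. Thus $M\otimes M$ preserves $\mathcal K$ when $\nu$ is a point mass.

If $\nu$ has a log-concave density $p$, then
$$M\otimes M=\int_0^\infty\!\!\int_0^rp(t)p(r-t)\,e^{tA}\otimes e^{(r-t)A}\,dt\,dr.$$
The weight $t\mapsto p(t)p(r-t)$ is log-concave and symmetric about $r/2$. Its nonempty superlevel sets are therefore intervals with endpoints $t_0$ and $r-t_0$. The integral of $e^{tA}\otimes e^{(r-t)A}$ over such an interval is $(e^{t_0A}\otimes e^{t_0A})E_{r-2t_0}$. Integrating over the levels shows that $M\otimes M$ preserves $\mathcal K$ in this case too.

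*Step 4.* Let $\varphi\in\mathcal C$. For $j\ge i$ we have $(\varphi^+\wedge\varphi^-)(i,j)=\varphi^+(i)\varphi^-(j)$, so $\varphi^+\wedge\varphi^-\in\mathcal K$. Put $\psi_\pm=M\varphi^\pm$. For $i<j$, Steps 1 and 3 give
$$\psi_-(i)\le\psi_-(j),\qquad \psi_+(j)\psi_-(i)\le\psi_+(i)\psi_-(j).$$
If $M\varphi(i)<0$, it follows that
$$-M\varphi(j)\ge\psi_-(j)\Big(1-\frac{\psi_+(i)}{\psi_-(i)}\Big)\ge-M\varphi(i).\qquad\square$$

**Lemma 4.3.** *Let $\varphi\in\mathcal C$ be right-continuous, with linear growth and finitely many discontinuities. Then $Q\varphi\in\mathcal C$.*

*Proof.* Truncation preserves $\mathcal C$, and so does linear interpolation on a short interval to the left of a discontinuity. By dominated convergence we may assume that $\varphi$ is bounded and continuous.

Extend $\mu$ and $\sigma$ from $[\varepsilon,1/\varepsilon]$ to $\mathbb R$ by constants. Kill the resulting process when it enters $(-\infty,\varepsilon]$, and let $Q_t^\varepsilon$ be its discounted semigroup. This process agrees with $X$ until it leaves $(\varepsilon,1/\varepsilon)$, so $Q^\varepsilon_t\varphi\to Q_t\varphi$ pointwise as $\varepsilon\downarrow0$. It suffices to treat $Q_t^\varepsilon$.

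Consider the chain on $\varepsilon+\eta\mathbb Z$ that moves by $\pm\eta$ at rate $\sigma^2/(2\eta^2)+\mu^\pm/\eta$. In addition, for each $k\ge1$, it moves by $-k\eta$ at rate $\Pi((k-1)\eta)-\Pi(k\eta)$. Kill it at rate $\alpha$ and on entering $(-\infty,\varepsilon]$, and suppress the upward step at $\varepsilon+\eta\lceil\eta^{-2}\rceil$. Since $\pi$ is nonincreasing, Lemma 4.2 applies.

As $\eta\downarrow0$, the characteristics of the unkilled, untruncated chain converge uniformly to those of the jump diffusion, whose martingale problem is well posed. The chains therefore converge weakly in the Skorokhod topology [8, Section IX.4]. In particular, the top state is reached by a fixed time with vanishing probability. The killing time is almost surely a continuity point of the first passage functional, because the limit enters $(-\infty,\varepsilon)$ immediately after touching $\varepsilon$.

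Hence, along grid points tending to a given $x$, the killed semigroups converge to $Q_t^\varepsilon\varphi(x)$ for all but countably many $t$. This proves the lemma when $\nu$ has a density. For a point mass, use in addition the right-continuity of $t\mapsto Q^\varepsilon_t\varphi(x)$. $\square$

Taking $\varphi=-1$ shows that $h$ is nondecreasing. Since $h/W$ is decreasing, $h$ is continuous. Also $R1(0+)=0$, so $\tau\to0$ in probability as $x\downarrow0$. As $D>0$ almost surely, this gives $h(0+)=0$.

### 4.3. The Announcement Level

In this subsection we fix $0<\beta<\bar\beta$ and write $H=H_\beta$.

**Lemma 4.4.** *The function $H$ is regular, and $LH=\gamma$ a.e. for a function $\gamma$ that is locally bounded on $(0,\infty)$, is bounded below near $0$, and satisfies*
$$x_1<x_2\ \text{ and }\ \gamma(x_1)\le0\quad\Longrightarrow\quad\gamma(x_2)<\gamma(x_1).\tag{4.2}$$

*Proof.* With $g$ as in Lemma 3.3 we have $H=-RQg-\lambda h$, so $H(0+)=0$. The fee makes $f_\beta$ discontinuous at $0$, and we smooth it as follows. For $n\ge\alpha$ put
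$$\varphi_n=n\int_0^\infty e^{-nt}Q_t1\,dt,\qquad k_n=n(1-\varphi_n).$$
The function $\varphi_n$ is the function $h$ of an exponential delay, so it is continuous and nondecreasing. Moreover $\varphi_n\to1$ pointwise, $k_n\ge\alpha/2$, and $Rk_n=\varphi_n$ by the resolvent equation. Set
$$\gamma_n=Q(g+\lambda k_n),\qquad H_n=-R\gamma_n.$$
Then $H_n\to H$ pointwise, and the $H_n$ are uniformly bounded on bounded sets.

Apply Lemma 4.3 to $k_n-r$ for all constants $r$. This shows that $\theta_n=Qk_n/h$ is nonincreasing. Furthermore
$$1\ge Q\varphi_n(y/2)=R(\theta_nh)(y/2)\ge\theta_n(y)\,R(h1_{(0,y]})(y/2),$$
so $\theta_n(y)$ is bounded in $n$ for each $y>0$. By Helly's theorem, along a subsequence, $\gamma_n$ converges pointwise and locally boundedly to some $\gamma\ge Qg$. In the identity
$$\frac1m\Big(\frac{H_n'}s\Big)'(x)=\gamma_n(x)+K(0)H_n(x)-\int_0^xH_n(y)\pi(x-y)\,dy$$
the right side converges locally boundedly. Integrating twice shows that $H$ is regular and that $LH=\gamma$ a.e.

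Suppose that (4.2) fails at $x_1<x_2$. By Lemma 3.1(iii) there is $\psi\in C_c^\infty(0,\infty)$ with $Q\psi(x_1)<0<Q\psi(x_2)$. We claim that
$$g+\lambda\alpha/2+\varepsilon\psi\in\mathcal C\quad\text{for small }\varepsilon>0.$$
Let $x_0$ be as in Lemma 3.3(i). If $x_0>0$, choose $y>x_0$ with $g\ge-\lambda\alpha/4$ on $(0,y]$. If $x_0=0$, choose $y>0$ with $\psi=0$ on $(0,y]$. For small $\varepsilon$, the displayed function is decreasing on $[y,\infty)$. On $(0,y]$ it is positive in the first case and decreasing in the second. This proves the claim.

Now add the nonnegative nonincreasing function $\lambda(k_n-\alpha/2)$, apply Lemma 4.3, and pass to the limit. We obtain $\gamma+\varepsilon Q\psi\in\mathcal C$. But this function is negative at $x_1$ and strictly larger at $x_2$, a contradiction. $\square$

Maximizing the ratio of a reward to $W$ is the usual way to locate a stopping threshold; see [1, 4]. The next lemma justifies it in the presence of jumps and delay.

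**Lemma 4.5.** *There is $b\in[0,\infty)$ such that $(H/W)'>0$ on $(0,b)$ and $(H/W)'<0$ on $(b,\infty)$. Define $V=(H(b)/W(b))W$ on $(0,b]$ and $V=H$ on $(b,\infty)$. Then $V$ is regular, $V\ge0$, $V\ge H$ and $LV\le0$ a.e. Moreover $LH<0$ a.e. on $(b,\infty)$.*

*Proof.* We first record a form of Hopf's lemma for regular $Z$:
$$Z(z)=0,\text{ and }Z\ge0,\ L^0Z<0\text{ a.e. just left of }z\quad\Longrightarrow\quad Z'(z)<0.\tag{4.3}$$
Indeed, if $Z'(z)=0$, then $0\le Z(x)\le K(0)\int_x^zs(y)\big(\int_y^zmZ\big)dy$ for $x$ just left of $z$. This forces $Z=0$ there, contradicting $L^0Z<0$.

Suppose that $z>0$ is a critical point of $H/W$ and maximizes $H/W$ over $(0,z]$. Put
$$Z=\frac{H(z)}{W(z)}W-H,\qquad I(x)=\int_0^{x\wedge z}Z(y)\pi(x-y)\,dy.$$
The function $I$ is continuous and nonnegative, and it is nonincreasing on $[z,\infty)$. On $(0,z)$ we have $L^0Z=-\gamma-I$ a.e. Since $Z'(z)=0$, (4.3) yields points $x_k\uparrow z$ with $\gamma(x_k)\le-I(x_k)$. By (4.2),
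$$\gamma(x)<-I(z)\le-I(x)\qquad\text{for all }x>z.$$
The regular function $V_z=H+Z1_{(0,z]}$ therefore satisfies $LV_z=0$ on $(0,z)$ and $LV_z=\gamma+I<0$ a.e. on $(z,\infty)$. By (3.3), $H/W$ is strictly decreasing on $[z,\infty)$. In particular, there is at most one such point $z$.

By (4.2), either $\gamma<0$ everywhere or $\gamma>0$ near $0$. In the first case take $b=0$ and $V=H$.

In the second case, (3.3) shows that $H/W$ is strictly increasing near $0$. Since $f_\beta\ge\iota-\lambda$, we have $H\ge Q\iota-\lambda-P$, which is eventually positive. Also $H/W\to0$ at infinity. Hence $H/W$ has a global maximizer $b>0$. This is the unique point $z$ above, and $V=V_b$. There is no critical point $x<b$, since the maximizer of $H/W$ over $(0,x]$ would be a second such point.

In both cases $V/W$ is nonincreasing and tends to $0$, so $V\ge0$. For $z>b$, apply (4.3) to $V-(V(z)/W(z))W$. This gives $(H/W)'(z)<0$. $\square$

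### 4.4. Proof of Theorem 4.1

*The algorithm is well defined.* Lemma 4.5 provides $b_\beta$. Since $f_\beta(0+)=-\lambda$ and $f_\beta$ has linear growth, we have $f_\beta-U_0\le CW$. So $\Gamma$ is finite.

Let $\beta_1<\beta_2<\bar\beta$, and abbreviate the subscript $\beta_i$ to $i$. Since $a_1\le a_2<c_1$,
$$u_1(x\wedge a_2)\le u_1(x\wedge a_1)\le u_2(x\wedge a_1)\le u_2(x\wedge a_2).$$
Hence
$$0\le f_2-f_1\le(\beta_2-\beta_1)W(\cdot\wedge a_2).\tag{4.4}$$
Because $QW=W$, the function $\Gamma$ is nonincreasing and Lipschitz. It is positive for small $\beta$, since $H_\beta\ge Q\iota-\lambda-P$. Finally,
$$f_\beta-U_\beta\le\int_0^\infty(1-U_\beta')^+\,dx-\lambda,$$
and the integral tends to $0$ as $\beta\uparrow\bar\beta$. So $\Gamma\le0$ near $\bar\beta$, and $\beta^*$ exists.

*Part (i).* We drop the stars on $a$, $b$ and $\beta$, and write $u=u_\beta$ and $c=c_\beta$. By Lemma 4.5, $v^*=U_0+V$ is regular and nonnegative, and
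$$Lv^*+\alpha P\le0\ \text{ a.e.},\qquad\mathcal Tf_\beta\le v^*\le U_\beta.\tag{4.5}$$

We claim that $v^*(y)-y\le u(y\wedge a)$ for all $y\ge0$. For $y\le c$ this follows from $v^*\le U_\beta$. Next, $f_\beta\le F_{c,\beta}+u(a)-u(c)$, so Lemma 3.3(ii) gives
$$\mathcal Tf_\beta(y)\le y+u(a)\qquad\text{for }y\ge c.$$
This proves the claim when $y>c$ and $y\ge b$. If $c<y<b$, then
$$v^*(y)-y=u(y)\le u(b)=\mathcal Tf_\beta(b)-b\le u(a).$$
Since $u(\cdot\wedge a)$ is nondecreasing, the claim implies
$$\xi-\lambda+v^*(x-\xi)\le f_\beta(x)\qquad\text{for }x>0,\ 0\le\xi\le x.\tag{4.6}$$

Take any admissible strategy, and let $M_t$ be the discounted reward collected up to time $t$ plus $e^{-\alpha t}v^*(X_t)$. The last term is read as $0$ at $t=\infty$. By Itô's formula, the first inequality in (4.5) and Fatou's lemma,
$$\mathbb E^xM_{T_n}\le\mathbb E^xM_{S_{n-1}}.$$
The delay $D_n$ is independent of $\mathbb G^{n-1}$. So (4.6) and $\mathcal Tf_\beta\le v^*$ give
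$$\mathbb E^xM_{S_n}\le\mathbb E^xM_{T_n}.$$
Since $v^*\ge0$ and $S_n\to\infty$, we obtain $J\le v^*$. If $a^*\le b^*$, Lemma 3.2 shows that the strategy $(a^*,b^*)$ attains $v^*$.

*Part (ii).* Expression (3.4) vanishes at $b$, so $u_\beta$ cannot be nondecreasing on $[a,\infty)$. Hence $\beta<\bar\beta$ and $a<c_\beta$.

(c)$\Rightarrow$(d) is part (i). (d)$\Rightarrow$(b) follows from Lemma 3.2, by comparing performances at small $x$.

(b)$\Rightarrow$(a). If $a\ne a_\beta$, moving $a$ toward $a_\beta$ raises $f_{a,\beta}$, strictly on a half-line, and so raises $\beta(a,b)$. Thus $a=a_\beta$. Then $b$ is a local maximizer of $H_\beta/W$ with value $\beta$, which gives (a).

(a)$\Rightarrow$(c). By Lemma 3.3 the condition at $a$ forces $a=a_\beta$. Then $b$ is a critical point of $H_\beta/W$. By Lemma 4.5, $b=b_\beta$ and $\Gamma(\beta)=0$, so $\beta\ge\beta^*$. If $\beta>\beta^*$, then (4.4) gives
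$$H_{\beta^*}(b)\ge\beta W(b)-(\beta-\beta^*)\,Q[W(\cdot\wedge a)](b)>\beta^*W(b).$$
This contradicts $\Gamma(\beta^*)=0$. $\square$

### 4.5. When Is $a^*\le b^*$?

We say that the delay is *short* if the net profit earned during one waiting period does not cover the fee:
$$\mathbb E^x\int_0^{D\wedge\tau}e^{-\alpha t}\rho(X_t)\,dt<\lambda h(x)\qquad\text{for all }x>0.\tag{S}$$
Since $\iota=U_0-R\rho$, this is the same as $\mathcal T(\iota-\lambda)<\iota$.

For $P=0$ and $D=\Delta$, Proposition 4.1 of [1] assumes that $\mathbb E^a[X_\Delta-a-\lambda;\Delta<\tau]<0$. If that assumption holds for all $a>0$, then $Q(\iota-\lambda)<\iota h\le\iota$, so (S) holds.

**Proposition 4.6.** *Assume (A1)–(A3).*

(i) *If $D$ is exponential, with any mean, then $a^*<b^*$.*

(ii) *If (S) holds, then $a^*<b^*$ or $a^*=b^*=0$.*

(iii) *Condition (S) holds if $\rho\le0$. With the other data fixed, it also holds if $\mathbb ED$ is small enough, or if $\lambda$ is large enough.*

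*Proof.* (i) Let $r$ be the rate of $D$. By Lemma 3.1(ii), with $\alpha+r$ in place of $\alpha$, we have $LH_{\beta^*}=r(\mathcal Tf_{\beta^*}-f_{\beta^*})$ a.e. If $b^*\le a^*$, the right side tends to $r\lambda>0$ as $x\downarrow b^*$. This contradicts Lemma 4.5.

(ii) By (S) and Lemma 3.3(iii), for $0<\beta<\bar\beta$,
$$\mathcal Tf_\beta=\mathcal T(\iota-\lambda)+Q[u_\beta(\cdot\wedge a_\beta)]<U_\beta\quad\text{on }(0,a_\beta].\tag{4.7}$$
We may assume $a^*>0$. For $\beta<\beta^*$ close to $\beta^*$ we have $\Gamma(\beta)>0$ and, by (3.6), $a_\beta\ge a^*/2$. By (4.4) and (4.7), $H_{\beta^*}\ge H_\beta>\beta W$ somewhere on $[a^*/2,\infty)$. So the supremum of $H_{\beta^*}/W$ over that half-line is $\beta^*$, which forces $b^*>0$. Now (4.7) gives $b^*>a^*$.

(iii) Let $Z\ge0$ be the regular solution of $LZ=1$ with $(Z'/s)(0)=0$, and fix $y>0$. For $x<y$, split the integral at $\tau_y$ and use (3.3) and Lemma 3.1(iii):
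$$\mathbb E^x\int_0^{D\wedge\tau}e^{-\alpha t}dt\le\big(Z(y)+\mathbb ED\big)\frac{W(x)}{W(y)}\le\big(Z(y)+\mathbb ED\big)\frac{h(x)}{h(y)}.$$
The outer inequality also holds for $x\ge y$, since $h$ is nondecreasing. Hence (S) holds as soon as
$$(\sup\rho^+)\big(Z(y)+\mathbb ED\big)<\lambda h(y)\quad\text{for some }y>0.$$
Now $\sup\rho^+<\infty$, $Z(0+)=0$, and $h(y)\to1$ as $\mathbb ED\to0$ with $y$ fixed. All three claims follow. $\square$

### 4.6. The Shape of $\beta(a)$

In the convention of [1], $f_{a,\beta}$ is replaced by $\tilde f_{a,\beta}=\iota+u_\beta(a)-\lambda$. The difference $\mathcal T\tilde f_{a,\beta}(b)-U_\beta(b)$ is affine in $\beta$, with slope $W(a)h(b)-W(b)<0$ for $b\ge a$. Its zero is the slope defined by the continuous fit equation of [1], up to the normalization of $W$.

In either convention put $\beta(a)=\sup_{b>a}\beta(a,b)$. On numerical evidence, [1, Section 5] asks whether this function is concave, and whether it is either strictly decreasing or has a unique local maximum.

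**Proposition 4.7.** *Assume (A1)–(A3) and (S). In either convention there is $\hat a\ge0$ such that $\beta(\cdot)$ is strictly increasing on $[0,\hat a]$ and strictly decreasing on $[\hat a,\infty)$. It is positive and tends to $0$ at infinity, so it is not concave on $[0,\infty)$.*

*Proof.* For $\psi\in C_c^\infty(0,\infty)$ the function $Q\psi=-RQL\psi$ is continuous, and so is $h$. Approximating in the norm $\sup|\cdot|/Y$, we see that $Q\varphi$ is continuous whenever $\varphi$ has linear growth and extends continuously to $[0,\infty)$. Hence $\beta(a,b)$ is continuous on $\{0\le a\le b,\ b>0\}$. Also $\beta(a)>0$, since $Q\iota\to\infty$.

For $\beta>0$, call a pair in this set *$\beta$-good* if $\beta(a,b)\ge\beta$. We need two facts.

*Fact 1. If $(a,b)$ is $\beta$-good, then $\beta<\bar\beta$, $a<c_\beta$, and $a_\beta<b\le C_\beta$ for a constant $C_\beta$.*

Write $u=u_\beta$. If $u(a)\le u(b)$ and $u(b)\ge0$, then (S) gives
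$$\mathcal T\tilde f_{a,\beta}(b)<b+u(b)h(b)\le U_\beta(b).\tag{4.8}$$

Suppose first that $u$ is nondecreasing on $[a,\infty)$. In our convention the pair is not good, by (3.4). In the convention of [1], (4.8) rules it out unless $u(b)<0$. In that remaining case $\beta<\bar\beta$, and $u$ is minimal at $c=c_\beta\le a$. Then $\tilde f_{a,\beta}\le F_{c,\beta}+u(b)-u(c)-\lambda$, and Lemma 3.3(ii) gives $\mathcal T\tilde f_{a,\beta}(b)<U_\beta(b)$. So good pairs have $\beta<\bar\beta$ and $a<c_\beta$.

If $b\le a_\beta$, then $f_{a,\beta}\le\tilde f_{a,\beta}$ and (4.8) applies, so the pair is not good. The upper bound on $b$ follows from $a<c_\beta$ and $W(b)/b\to\infty$.

*Fact 2. If $(a,b)$ is $\beta$-good and $a'\ne a$ lies in the closed interval between $a$ and $a_\beta$, then $\beta(a')>\beta$.*

Indeed, $a'<b$ by Fact 1. Replacing $a$ by $a'$ raises both $f_{a,\beta}$ and $\tilde f_{a,\beta}$, strictly on a half-line.

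We now show that $\beta(\cdot)$ has a maximizer $\hat a$. Suppose that $a_\beta>0$ for some $\beta$ that admits good pairs. By Fact 1 these pairs form a compact set, on which $\beta(\cdot,\cdot)$ attains its maximum. Otherwise Fact 2 shows that $\hat a=0$ is a maximizer. Here $\beta(0)$ is the same in both conventions, and it is at most $\beta^*$ by Theorem 4.1(i).

Let $a'<a<a''$ and $\beta=\min(\beta(a'),\beta(a''))$. By compactness some pair $(a'',b'')$ is $\beta$-good. If $a\ge a_\beta$, Fact 2 gives $\beta(a)>\beta$. If $a<a_\beta$, then (3.6) and Fact 1 keep the nearly optimal values of $b$ for $a'$ in a compact subset of $(0,\infty)$. So some pair $(a',b')$ is $\beta$-good, and Fact 2 again gives $\beta(a)>\beta$. This proves strict monotonicity on both sides of $\hat a$.

Finally, Fact 1 gives $\beta(a)\le\beta$ whenever $0<\beta<\bar\beta$ and $a\ge c_\beta$. Hence $\beta(a)\to0$. $\square$

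## 5. Examples

### 5.1. Diffusions

Let $\pi=0$ and assume (A1). Suppose either that $\mu'<\alpha$, or that $\mu(0)\ge0$ and $\mu'-\alpha$ is positive below some point and negative above it. Then (A2) holds with $w=|\rho'|$ away from that point.

This covers the Brownian, Ornstein–Uhlenbeck and square-root models of [1]. In the last of these, $s$ and $m$ are of order $x^{-1/2}$ at $0$, so they are integrable. After the ruin level is shifted to $0$, it also covers geometric Brownian motion with growth rate below $\alpha$.

### 5.2. Losses with a Log-Convex Tail

Assume (A1), let $\mu$ be concave with $\mu'\le\alpha$, and let $\Pi$ be positive and log-convex. Then $\rho'<0$, and the functions
$$\frac{\rho'(x)}{\Pi(x)}=-1-\frac{\alpha-\mu'(x)}{\Pi(x)},\qquad\frac{\pi(x-y)}{\Pi(x)}=\frac{\pi(x-y)}{\Pi(x-y)}\cdot\frac{\Pi(x-y)}{\Pi(x)}$$
are nonincreasing in $x$. So is $\pi=(\pi/\Pi)\Pi$. Thus (A2) holds with $w=\Pi$.

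Each of the four models above may therefore be exposed to exponential, hyperexponential or Pareto losses. The delay may be, for instance, constant, uniform, exponential or Erlang.

### 5.3. A Delay That Is Not Log-Concave

Let $\mu=-1$, $\sigma=\varepsilon$, $\pi=0$, $P=0$ and $\lambda=1$. Let $D$ equal $1$ or $3$ with probability $1/2$ each. Then (A1), (A2) and (S) hold. We show that no threshold strategy is optimal when $\varepsilon$ is small.

The drift is negative, so the expected discounted dividends from a reserve $y$ never exceed $y$. A strategy that announces at once therefore earns at most $G_\varepsilon=Q(\iota-1)$, and paying out everything attains this amount. For $x\notin\{1,3\}$, as $\varepsilon\downarrow0$,
$$G_\varepsilon(x)\to G_0(x)=\tfrac12e^{-\alpha}(x-2)1_{\{x>1\}}+\tfrac12e^{-3\alpha}(x-4)1_{\{x>3\}}.$$

From $x=5/2$, a strategy with $b\ge3$ earns at most $3\,\mathbb P^x(\tau_3<\tau)\le3e^{-1/\varepsilon^2}$. Since $G_0(5/2)>0$, it is not optimal for small $\varepsilon$.

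From $x=3+\eta$, a strategy with $b<3$ earns at most $G_\varepsilon(3+\eta)$. Waiting for time $2\eta$ and then announcing earns $e^{-2\alpha\eta}G_0(3-\eta)$ in the limit. Since $G_0$ jumps down at $3$, waiting is strictly better for a fixed small $\eta$ and all small $\varepsilon$. Both comparisons are uniform in $(a,b)$.

## 6. Conclusion

Under (A1)–(A3), the dividend problem with fixed cost and delay has at most one profitable smooth fit pair $a<b$, and such a pair is optimal among all strategies. For exponential delays and for short delays, the algorithm of Section 4.1 always yields an optimal strategy. The form of the optimal strategy when $b^*<a^*$ remains open.
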